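# A short convergence analysis of the primal–dual augmented Lagrangian algorithm of Armand and Omheni

Claude

*Autonomous unpublished manuscript*

We give a short proof of the quadratic convergence theorem of Armand and Omheni for equality constrained minimization. As in their analysis, the iterates are assumed to converge to a regular solution, the Hessian approximations are accurate, the parameters are tied to the optimality residual, and the thresholds of the feasibility test are positive. One inequality shows that a sufficiently late multiplier update forces both the acceptance of the Newton step and the next multiplier update. The theorem follows by induction, under weaker conditions on the parameters. We also shorten the proof of their global convergence theorem, which assumes bounded primal iterates and standard uniform bounds on the matrices.

**Keywords:** equality constraints; augmented Lagrangian; regularized Newton method; quadratic convergence

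**AMS Subject Classification:** 90C26; 90C30

## 1. Introduction

Let $f:\mathbb R^n\to\mathbb R$ and $c:\mathbb R^n\to\mathbb R^m$ be smooth. We are concerned with the problem

$$\min_{x\in\mathbb R^n} f(x)\quad\text{subject to}\quad c(x)=0.\tag{1}$$

Write $g=\nabla f$, let $A$ be the transposed Jacobian of $c$, and for $w=(x,y)\in\mathbb R^{n+m}$ put

$$F(w)=\begin{pmatrix}g(x)+A(x)y\\ c(x)\end{pmatrix},\qquad \Phi(w,\lambda,\sigma)=F(w)+\begin{pmatrix}0\\ \sigma(\lambda-y)\end{pmatrix}.$$

The optimality system of (1) is $F=0$. The equation $\Phi=0$ is the primal–dual form of stationarity for the augmented Lagrangian $\mathcal L_\sigma(x,\lambda)=f(x)+\lambda^\top c(x)+\|c(x)\|^2/(2\sigma)$. The algorithm of Armand and Omheni [2] obtains its steps from

$$\begin{pmatrix}H&A\\A^\top&-\sigma I\end{pmatrix}\begin{pmatrix}d_x\\d_y\end{pmatrix}=-\Phi(w,\lambda,\sigma),\tag{2}$$

where $H$ approximates the Hessian of the Lagrangian. Two tests govern an iteration. A feasibility test decides whether $\lambda$ is replaced by $y$, and a residual test decides whether the full step is kept. The main result of [2], its Theorem 4.5, says that when the iterates converge to a regular solution and the parameters are suitably chosen, both tests eventually always succeed and the rate is quadratic.

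The local speed of the step (2) with $\lambda=y$ is well understood, from the work of Wright [12] and Hager [9] on stabilized SQP and of Polyak [11] on primal–dual augmented Lagrangians. The issue is to show that the globalized algorithm ends up taking this step. The proof in [2] first shows that the estimates $\lambda_k$ converge, and derives an error bound valid whether or not $\lambda_k$ is updated. It deduces that full steps are accepted and that the rate is superlinear. It then uses this rate and the eventual monotonicity of the penalty parameter to settle the feasibility test. A second use of the error bound gives the quadratic rate.

Our proof rests on the observation that a late success of the feasibility test causes the next one. This has the following consequences.

- Only the step with $\lambda=y$ is estimated, and a single inequality settles both tests.
- The convergence of $\{\lambda_k\}$, the intermediate superlinear rate and the comparison of penalty parameters across iterations are no longer needed.
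- The hypotheses are weaker. The penalty parameter needs no lower bound, and the tolerances only have to dominate $\|F\|^2$, whereas in [2] they are at least of order $\|F\|$.

Arguments showing that one fast step leads to the next are familiar for hybrid Newton methods, and we borrow this pattern. Close instances are the globalizations of stabilized SQP by Izmailov, Solodov and Uskov [10] and by Gill, Kungurtsev and Robinson [7]; see also [6]. Our contribution is to notice that the relaxation term in the feasibility test of [2] makes such an induction immediate. The method of [2] has since been adapted to inequalities [3], to infeasibility detection [4] and to a factorization-free setting without constraint qualification [5]. We are not aware of an earlier simplification of the proof of its main theorem.

Section 2 recalls the algorithm. Section 3 treats global convergence, keeping the strategy of [2] but shortening its technical parts. Section 4 proves the main theorem and is independent of Section 3. No result of [2] is used. Two statements of [2] need a small correction, as Remarks 3.3 and 4.2 show.

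### 1.1 Notation

Norms are Euclidean, and matrix norms are the induced ones. The symbols $\mathrm O$, $\mathrm o$, $\Omega$ and $\Theta$ have their usual meaning for large indices; for vectors and matrices they refer to norms. We abbreviate $c_k=c(x_k)$, $F_k=F(w_k)$, $A^*=A(x^*)$, and so on. The Hessian of $x\mapsto f(x)+y^\top c(x)$ is written $L_k$ at $w_k$ and $L^*$ at $w^*$. A symmetric matrix of order $n+m$ has inertia $(n,m,0)$ if it has $n$ positive and $m$ negative eigenvalues.

## 2. Algorithm

Both algorithms below are those of [2].

### 2.1 Outer iteration

Fix $a,\tau\in(0,1)$, $\ell\in\mathbb N$, $w_0$ and $\sigma_0>0$, and put $\lambda_0=y_0$ and $i_0=0$. The numbers $\zeta_k\ge0$, $r_k>0$ and $\varepsilon_k>0$ may be selected during the run, provided that all three sequences tend to zero.

**Algorithm 1** (outer iteration $k$)

1. Put $\eta_k=\|c_k\|+\zeta_k$ and test whether
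$$\|c_k\|\le a\max\{\eta_{i_j}:\max\{k-\ell,0\}\le j\le k\}.\tag{3}$$
2. If (3) holds, take $\sigma_k^+\in(0,\sigma_k]$ and put $s_k=\max\{\sigma_k^+,r_k\}$, $\lambda_{k+1}=y_k$, $i_{k+1}=k$.
3. If (3) fails, take $\sigma_k^+\in(0,\min\{\tau\sigma_k,r_k\}]$ and put $s_k=r_k$, $\lambda_{k+1}=\lambda_k$, $i_{k+1}=i_k$.
4. Take a symmetric $H_k$ for which $J_k=\begin{pmatrix}H_k&A_k\\A_k^\top&-\sigma_k^+I\end{pmatrix}$ has inertia $(n,m,0)$, and put
$$w_k^+=w_k-J_k^{-1}\Phi(w_k,\lambda_{k+1},\sigma_k^+).$$
5. Put $(w_{k+1},\sigma_{k+1})=(w_k^+,\sigma_k^+)$ if
$$\|\Phi(w_k^+,\lambda_{k+1},\sigma_k^+)\|\le\varepsilon_k.\tag{4}$$
If not, repeat Algorithm 2 until it yields $w_{k+1}$ and $\sigma_{k+1}\in[\sigma_k^+,s_k]$ with
$$\|\Phi(w_{k+1},\lambda_{k+1},\sigma_{k+1})\|\le\varepsilon_k.\tag{5}$$

Throughout, $\mathcal K$ is the set of indices at which (3) holds. Thus $i_k$ is the largest element of $\mathcal K$ smaller than $k$, or $0$ if there is none, and $\lambda_k=y_{i_k}$. Since $j=k$ occurs in the maximum in (3),

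$$\|c_k\|\le a\eta_{i_k}\quad\Longrightarrow\quad k\in\mathcal K.\tag{6}$$

### 2.2 Inner iteration

The inner iterations keep $\lambda=\lambda_{k+1}$ and $\nu>0$ fixed. They start from a point $w$ and numbers $\sigma_k^+\le\sigma\le s\le s_k$, and decrease the merit function of Gill and Robinson [8],

$$\varphi_\sigma(w)=\mathcal L_\sigma(x,\lambda)+\frac{\nu}{2\sigma}\|c(x)+\sigma(\lambda-y)\|^2.$$

Fix $\omega\in(0,1)$ and $0<\rho\le\rho'<1$.

**Algorithm 2** (inner iteration)

1. Solve (2) for $d$, with $H$ symmetric and such that the matrix of (2) has inertia $(n,m,0)$.
2. Beginning with $\alpha=1$, multiply $\alpha$ by factors in $[\rho,\rho']$ until $\varphi_\sigma(w+\alpha d)\le\varphi_\sigma(w)+\omega\alpha\nabla\varphi_\sigma(w)^\top d$. Replace $w$ by $w+\alpha d$.
3. If $y\ne\lambda$ and $\hat\sigma=\|c(x)\|/\|\lambda-y\|$ lies in $(\sigma,s]$, replace $\sigma$ by $\hat\sigma$.

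## 3. Global convergence analysis

The first lemma takes the place of Lemmas 2.2, 3.1 and 3.2 and the appendix of [2]. Its limit superior argument comes from [1,2]. Applying it directly along $\mathcal K$ avoids any reindexing.

**LEMMA 3.1** *Suppose that Algorithm 1 generates an infinite sequence.*

(i) *If $\mathcal K$ is infinite, then $c_k\to0$ along $\mathcal K$.*

(ii) *If $\mathbb N\setminus\mathcal K$ is infinite, then $\sigma_k\to0$.*

*Proof* (i) For $k\in\mathcal K$ with $k\geq1$, (3) gives $\eta_k\le a\max_j\eta_{i_j}+\zeta_k$, where each $i_j$ lies in $\mathcal K\cup\{0\}$ and is smaller than $k$. By induction, $\eta_k\le\max\{\eta_0,\sup_j\zeta_j/(1-a)\}$ on $\mathcal K$, so $t=\limsup_{k\in\mathcal K}\eta_k$ is finite. As $i_j\to\infty$, the same inequality gives $t\le at$. Hence $t=0$.

(ii) We always have $\sigma_{k+1}\le s_k\le\max\{\sigma_k,r_k\}$, and $\sigma_{j+1}\le r_j$ if $j\notin\mathcal K$. So $\sigma_k\le\sup_{i\ge j}r_i$ whenever $j\notin\mathcal K$ and $k>j$. Let $j\to\infty$. ∎

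The next result is [2, Theorem 3.3], without the clause discussed in Remark 3.3. It is deduced from the lemma as in [2].

**THEOREM 3.2** *Suppose that the inner iterations always terminate and that $\{(g_k,A_k)\}$ is bounded. Then $g_k+A_ky_k\to0$, and the following hold.*

(i) *If $\mathcal K$ is infinite, zero is a limit point of $\{c_k\}$. Otherwise $A_kc_k\to0$.*

(ii) *If $\{y_k\}$ is bounded, then $c_k\to0$.*

(iii) *If $\{y_k\}$ is unbounded, then $\{A_k\}$ has a limit point with linearly dependent columns.*

*Proof* By Step 5, both $g_k+A_ky_k$ and $p_k=c_k+\sigma_k(\lambda_k-y_k)$ tend to zero.

(i) If $\mathcal K$ is infinite, apply Lemma 3.1(i). Otherwise $\lambda_k$ is eventually constant and $\sigma_k\to0$, so
$$A_kc_k=A_kp_k+\sigma_k(g_k+A_ky_k)-\sigma_k(g_k+A_k\lambda_k)\to0.$$

(ii) If $\mathbb N\setminus\mathcal K$ is finite, apply Lemma 3.1(i). Otherwise $\sigma_k\to0$, and $c_k=p_k-\sigma_k(y_{i_k}-y_k)\to0$.

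(iii) Take a subsequence along which $\|y_k\|\to\infty$, $y_k/\|y_k\|\to u$ and $A_k\to\bar A$. Dividing $g_k+A_ky_k$ by $\|y_k\|$ gives $\bar Au=0$, with $\|u\|=1$. ∎

*Remark 3.3* In case (iii), [2, Theorem 3.3] also asserts that $\sigma_k\to0$. This can fail. Take $n=m=1$, $f=0$, $c(x)=x^2$, $\sigma_k^+=\sigma_k=1$, $y_0=0$ and
$$x_k=\frac1{\sqrt{k+1}},\quad y_{k+1}=y_k+x_k(2x_{k+1}-x_k),\quad H_k=\frac{2x_ky_{k+1}}{x_k-x_{k+1}}>0,\quad \zeta_k=\frac{x_k^2}{a}.$$
Then $y_k=\Theta(\log k)$. Test (3) always holds, because $c_k\le c_{i_k}=a\zeta_{i_k}$, and substitution in Step 4 gives $w_k^+=w_{k+1}$. The residual in (4) is $(2x_{k+1}y_{k+1},(x_{k+1}-x_k)^2)$, which tends to zero. With $\varepsilon_k$ equal to its norm, this is a run of Algorithm 1 in which $y_k\to\infty$ and $\sigma_k$ is constant.

The final global result, [2, Theorem 3.4], is unaffected. Its compactness assumption permits a direct proof that the inner iterations terminate, by the classical Armijo argument.

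**THEOREM 3.4** *Suppose that all primal iterates, outer and inner, lie in a compact set. Suppose also that, over the inner iterations, the matrices $H$ are bounded and the matrices $M=H+AA^\top/\sigma$ are uniformly positive definite. Then every sequence of inner iterations is finite, and the outer iterates behave as follows.*

(i) *If (1) is infeasible, then $A(\bar x)c(\bar x)=0$ at every limit point $\bar x$ of $\{x_k\}$, $\{y_k\}$ is unbounded, and the penalty parameters, including the inner ones, tend to zero.*

(ii) *If (1) is feasible, then either $\{y_k\}$ is unbounded and $A$ has dependent columns at some limit point of $\{x_k\}$, or $\{y_k\}$ is bounded and $F$ vanishes at every limit point of $\{w_k\}$.*

*Proof* Suppose that the inner iterations of outer iteration $k$ never stop. At an inner iterate, put $p=c+\sigma(\lambda-y)$ and $q=\nabla_x\mathcal L_\sigma(x,\lambda)$, so that $\Phi=(q-Ap/\sigma,\,p)$. System (2) gives $d_x=-M^{-1}q$ and $d_y=(A^\top d_x+p)/\sigma$, whence

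$$\nabla\varphi_\sigma(w)^\top d=q^\top d_x+\frac\nu\sigma p^\top(A^\top d_x-\sigma d_y)=-q^\top M^{-1}q-\frac\nu\sigma\|p\|^2.\tag{7}$$

So Step 2 of Algorithm 2 does not increase $\varphi_\sigma(w)$. Neither does Step 3, because $\|c\|^2/\sigma$ and $\|c+\sigma(\lambda-y)\|^2/\sigma$ are nonincreasing on $(0,\hat\sigma]$. As $x$ is bounded and $\sigma\in[\sigma_k^+,s_k]$, it follows that $p$ is bounded. Hence so are $y$ and $d$.

Since (5) keeps failing, $(p,q)$ stays away from zero, and (7) is at most $-\theta$ for some $\theta>0$. The map $(w,\sigma)\mapsto\nabla\varphi_\sigma(w)$ is uniformly continuous on compact sets. So there is $\bar\alpha\in(0,1]$, independent of the iteration, with
$$(\nabla\varphi_\sigma(w+\alpha d)-\nabla\varphi_\sigma(w))^\top d\le(1-\omega)\theta\quad\text{for }0\le\alpha\le\bar\alpha.$$
By the mean value theorem, all these $\alpha$ pass the line search test. Each iteration therefore lowers $\varphi_\sigma(w)$ by at least $\omega\rho\bar\alpha\theta$. This is impossible, as $(w,\sigma)$ remains in a compact set on which $\varphi_\sigma(w)$ is continuous.

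Theorem 3.2 now applies and, with compactness, gives (ii). If (1) is infeasible, compactness keeps $\|c_k\|$ away from zero. By Theorem 3.2, $\mathcal K$ is then finite, $A_kc_k\to0$ and $\{y_k\}$ is unbounded. For large $k$, every penalty parameter chosen during iteration $k$ is at most $s_k=r_k$, and (i) follows. ∎

## 4. Asymptotic behaviour

Let $w^*=(x^*,y^*)$ satisfy $F(w^*)=0$, and let $\{w_k\}$ be generated by Algorithm 1. We list the assumptions of [2] under their original labels.

- **A1** Near $x^*$, $f$ and $c$ have Lipschitz continuous second derivatives.
- **A2** The columns of $A^*$ are linearly independent.
- **A3** $u^\top L^*u>0$ whenever $u\ne0$ and $A^{*\top}u=0$.
- **A4** $w_k\to w^*$.
- **A5** $\sigma_k\to0$.
- **A6** $\|H_k-L_k\|=\mathrm O(\sigma_k^+)$.

The parameter conditions of [2, Theorem 4.5] are

$$\zeta_k=\Omega(\sigma_k),\qquad\sigma_k^+=\Theta(\|F_k\|),\qquad\varepsilon_k=\Omega(\sigma_k^+).\tag{8}$$

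The proof in [2] takes the first of these to hold at every index, so that $\eta_k>0$ for all $k$. We state this positivity explicitly, since it cannot be omitted (Remark 4.2).

As $\sigma_k\ge\sigma_k^+$, (8) gives $\min\{\varepsilon_k,\zeta_k\}=\Omega(\|F_k\|)$. Under A4 we have $F_k\to0$, so (8) implies

$$\sigma_k^+=\mathrm O(\|F_k\|),\qquad\|F_k\|^2=\mathrm o(\min\{\varepsilon_k,\zeta_k\}).\tag{9}$$

The following theorem therefore contains [2, Theorem 4.5].

**THEOREM 4.1** *Assume A1–A4, A6 and (9), and let $\eta_k>0$ for all $k$. Then $\lambda_{k+1}=y_k$, $w_{k+1}=w_k^+$ and $\sigma_{k+1}=\sigma_k^+$ for all large $k$, and*
$$\|w_{k+1}-w^*\|=\mathrm O(\|w_k-w^*\|^2).$$

*Proof* Put $e_k=\|w_k-w^*\|$. For every $k$, define $\hat w_k=(\hat x_k,\hat y_k)=w_k-J_k^{-1}F_k$. This is the point that Step 4 computes if $k\in\mathcal K$.

*Part 1: the Newton estimate.* The matrix $J^*=F'(w^*)$ is nonsingular. Indeed, $L^*u+A^*v=0$ and $A^{*\top}u=0$ imply $u^\top L^*u=0$, so $u=0$ by A3 and then $v=0$ by A2. By A1, $F'$ is Lipschitz continuous near $w^*$, so

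$$F(w)=J^*(w-w^*)+\mathrm O(\|w-w^*\|^2)\quad\text{as }w\to w^*.\tag{10}$$

Thus $\|F_k\|=\Theta(e_k)$, and $\sigma_k^+=\mathrm O(e_k)$ by (9). By A6, $J_k=F'(w_k)+\mathrm O(\sigma_k^+)=J^*+\mathrm O(e_k)$. In particular $J_k^{-1}\to(J^*)^{-1}$, and (10) gives

$$\hat w_k-w^*=J_k^{-1}\bigl(J_k(w_k-w^*)-F_k\bigr)=\mathrm O(e_k^2).\tag{11}$$

Hence $\|F(\hat w_k)\|$ and $\sigma_k^+\|y_k-\hat y_k\|$ are both $\mathrm O(e_k^2)=\mathrm O(\|F_k\|^2)$. By (9), there is $k_0$ such that

$$\|F(\hat w_k)\|+\sigma_k^+\|y_k-\hat y_k\|\le\min\{\varepsilon_k,a\zeta_k\}\quad\text{for all }k\ge k_0.\tag{12}$$

*Part 2: one update forces the next.* Let $k\in\mathcal K$ with $k\ge k_0$. Then $\lambda_{k+1}=y_k$, $i_{k+1}=k$ and $w_k^+=\hat w_k$. The left-hand side of (12) bounds $\|\Phi(\hat w_k,y_k,\sigma_k^+)\|$, so (4) holds and $(w_{k+1},\sigma_{k+1})=(\hat w_k,\sigma_k^+)$. It also bounds $\|c(\hat x_k)\|$, so
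$$\|c_{k+1}\|\le a\zeta_k\le a\eta_k=a\eta_{i_{k+1}}.$$
By (6), $k+1\in\mathcal K$.

*Part 3: the induction starts.* If $\mathcal K$ had no element $k\ge k_0$, then $i_k=i_{k_0}$ for all $k\ge k_0$. By (6), we would have $\|c_k\|>a\eta_{i_{k_0}}>0$ for all these $k$, contradicting $c_k\to0$.

By induction, Part 2 applies to every large $k$. This gives the three identities of the theorem, and (11) is the stated rate. ∎

*Remark 4.2* If (8) is imposed only for large $k$ and some $\eta_k$ may vanish, the conclusion can fail. Take $n=m=1$, $f=0$, $c(x)=x$, $w_0=(0,1)$ and $\zeta_0=0$, so that $\eta_0=0$. Choose $H_k=0$, $\sigma_k^+=\tau\sigma_k$ and $r_k=\varepsilon_k=\sigma_k$ for all $k$, and $\zeta_k=\sigma_k$ for $k\ge1$.

As long as $\lambda_{k+1}=1$, Step 4 returns the exact zero $(-\sigma_k^+,0)$ of the affine map $\Phi(\cdot,1,\sigma_k^+)$, and Step 5 accepts it. This point is infeasible, while the right-hand side of (3) remains $a\eta_0=0$. Hence $\mathcal K=\{0\}$ and $w_k=(-\tau^k\sigma_0,0)$ for all $k\ge1$. Assumptions A1–A6 hold with $w^*=0$, and (8) holds for $k\geq1$, but the rate is only linear. The choice $\zeta_k=10\sigma_k/a$ implemented in [2] excludes this behaviour.

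## 5. Conclusion

Under the assumptions of Theorem 4.1, the quadratic convergence of the Armand–Omheni algorithm reduces to the usual Newton estimate and a one-step induction. A multiplier update at iteration $k$ leaves a threshold of at least $a\zeta_k$ for the next feasibility test, while the step that follows it leaves an infeasibility of order $\|F_k\|^2$. The proof uses no property of the inner iterations, nor of the steps taken when the multiplier is not updated. It therefore remains valid if these are replaced by other procedures, as long as the hypotheses of the theorem still hold.
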